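# A Short Proof of Uniqueness and Stability for Learning Automata-based Fair Load Balancing, without Time Scale Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hassan, Hammer and Oommen proposed a Learning Automaton (LA) with artificial barriers for distributing requests among M/M/1 servers. Their main result is that, for a sufficiently small barrier, the mean dynamics of the scheme has a unique equilibrium, which is asymptotically stable. We give a short proof in their model, where response times follow the steady-state M/M/1 law and the total arrival rate is below the total capacity. The proof needs no two-time scale averaging, no theorem on diminishing rewards and no Lyapunov function. It retains the barrier terms, which the original argument discards, and yields local exponential stability for all values of the two learning rates. For the zero-barrier equation, a separate one-inequality argument gives convergence from every start with positive probabilities and no overloaded server.**

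***Index Terms*—Learning Automata, Fair Load Balancing, Artificial Barriers, Asymptotic Stability.**

## I. Introduction

A dispatcher that does not know the speeds of its servers can still try to give all users the same quality of service. In the scheme of Yazidi, Hassan, Hammer and Oommen [1], an LA selects a server and is rewarded if the response time beats a common threshold. The threshold is the average of running estimates of the servers' response times. A barrier $p_{min}$ keeps every selection probability away from zero.

The main result of [1], stated there as Theorems 3 and 4, is that for sufficiently small $p_{min}$ the expected update has a unique fixed point, and that this point is asymptotically Lyapunov stable. The argument has four stages. It eliminates the estimates by separating time scales, differentiates the reward probabilities to show that they diminish, compares two fixed points, and constructs an integral Lyapunov function. We reach the result directly.

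### A. Distinctive Properties of the Proof

1) At an equilibrium, the reward probabilities depend only on the *ratios* of the servers' spare capacities. Uniqueness follows by looking at the largest ratio.
2) The threshold is common to all servers and, near the equilibrium, affects them almost equally. A common effect cancels because probabilities sum to one. The speed at which the threshold moves is therefore irrelevant to local stability.

Besides calculus, we use only Brouwer's fixed point theorem and the principle of linearized stability. No result of [1] is used.

### B. Contributions of the Paper

In the model of [1], with the arrival rate below the total capacity, we prove the following.

- For every sufficiently small $p_{min}>0$, the mean dynamics has exactly one equilibrium. It is locally exponentially stable for all learning rates (Theorems 1 and 3). This is the main result of [1], without its requirement that the probabilities be updated much more slowly than the estimates.
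- At that equilibrium, the mean response time of a request is within $O(p_{min})$ of that of the fastest server (Theorem 2).
- For $p_{min}=0$, which gives the equation actually analyzed in [1], the selection probabilities converge to an explicit limit from every positive start with no overloaded server (Theorem 4). This proof can be read on its own.

As in [1], equilibrium and stability refer to the mean dynamics. We do not claim that the random iterates, which have constant step sizes, converge.

### C. Organization of the Paper

Section II discusses earlier work and Section III recalls the automaton. Section IV contains the model and the proofs. Section V gives two examples, and Section VI concludes.

## II. Background and Related Work

LA whose environment depends on their own action probabilities were studied for telephone routing by Narendra and Thathachar [2] and by Srikantakumar and Narendra [3]. Equilibria that equalize the feedback across actions already appear there. The barriers used in [1] come from Yazidi and Hammer [4]. Hassan, Oommen and Yazidi [5] later examined such barriers by linearization, in games with two players and two actions each.

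Without barriers, the mean dynamics is a replicator equation. Its convergence in routing problems with fixed latency functions was established by Fischer and Vöcking [6] and by Mertikopoulos and Moustakas [7], the standard tool being relative entropy [8]. Theorem 4 adapts that argument to a moving threshold. Como et al. [9] treat a related routing model with two time scales by singular perturbation. These results do not cover the present combination of a barrier and an adaptive threshold.

The only earlier proof that we know for this scheme is the one in [1], and it is incomplete. It drops the barrier terms, and it does not show that a fixed point exists. Its uniqueness argument and its Lyapunov function also treat the reward probability of a server as a function of that server's selection probability alone, although the threshold couples all the servers.

Our tools are classical. The largest-ratio comparison is the uniqueness argument for gross substitutes in economics [10]. The existence step is the projection argument for variational inequalities [11]. Pairing the linearized equation with a weighted eigenvector is the usual way to exploit the Shahshahani metric of replicator dynamics [8]. Our contribution is to apply these tools to the scheme of [1], through the cost (5) and the estimate (7) below.

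## III. Stochastic Learning Automata with Barriers

The automaton has $r\ge2$ actions and selects action $i$ with probability $p_i$. Write

$$\epsilon=p_{min}\in[0,1/r),\qquad p_{max}=1-(r-1)\epsilon,\qquad \kappa=p_{max}-\epsilon=1-r\epsilon .$$

After a reward, the probability of the selected action moves a fraction $\theta$ of the way to $p_{max}$, and every other probability moves the same fraction of the way to $\epsilon$. A penalty changes nothing.

Let $D_i$ be the probability that action $i$ is rewarded, and let $R=\sum_jp_jD_j$. The expected increment of $p_i$ is

$$\theta\big[p_iD_i(p_{max}-p_i)+(R-p_iD_i)(\epsilon-p_i)\big]=\theta\big[\kappa p_iD_i-(p_i-\epsilon)R\big].\tag{1}$$

## IV. LA Load Balancing Model

### A. Model

Requests arrive at rate $\lambda>0$, and server $i$ has service rate $\mu_i>0$. We assume that $\lambda<\sum_i\mu_i$, since otherwise no routing is stable. The *slack* of server $i$ and the mean slack are

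$$x_i=\mu_i-\lambda p_i,\qquad \bar x=\frac1r\sum_ix_i=\frac1r\Big(\sum_i\mu_i-\lambda\Big)>0 .$$

Note that $\bar x$ does not depend on $p$. Following [1], the response time of server $i$ is exponential with rate $x_i$.

When server $i$ is selected, its estimate $\hat s_i$ moves a fraction $\alpha$ of the way to the observed response time. A reward is given when the observed time is at most the threshold $\tau=\frac1r\sum_k\hat s_k$. Thus

$$D_i=1-e^{-\tau x_i}.\tag{2}$$

This is the rule analyzed in [1, Eqs. (5) and (9)]. The pseudo-code there compares $\hat s_i$ with the threshold instead, and we do not consider that variant.

### B. The Mean Dynamics

The states are the pairs $(p,\hat s)$ with $\sum_ip_i=1$, $p_i\ge\epsilon$, $x_i>0$ and $\hat s_i>0$. The expected increments define the *full system*

$$\dot p_i=\theta\big[\kappa p_iD_i-(p_i-\epsilon)R\big],\qquad \dot{\hat s}_i=\alpha p_i\,(1/x_i-\hat s_i).\tag{3}$$

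The *reduced system*, used in [1], consists of the first equation with $\hat s_i=1/x_i$. In it,

$$\tau x_i=\frac1r\sum_k\frac{x_i}{x_k}.\tag{4}$$

We treat the two systems together, so we never need to approximate one by the other.

For $\epsilon>0$, define the *cost* $\ell_i$ of server $i$, and rewrite the first equation of (3):

$$\ell_i=\frac{1-\epsilon/p_i}{D_i}\ge0,\qquad \dot p_i=\theta p_iD_i\,(\kappa-R\ell_i).\tag{5}$$

Since $\sum_ip_iD_i\ell_i=\kappa$, costs that are all equal must equal $\kappa/R$. Hence, in both systems, *a state is an equilibrium exactly when $\hat s_i=1/x_i$ for every $i$ and all the costs are equal.* The common cost is positive, so $p_i>\epsilon$ at an equilibrium.

### C. Theoretical Analysis

Put $\sigma=\frac12\min\{\bar x,\mu_1,\dots,\mu_r\}$ and $M=\max_i\mu_i$. The letter $C$ denotes positive constants that depend only on $\lambda,\mu_1,\dots,\mu_r$, and never on $\epsilon$, $\theta$ or $\alpha$.

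**Theorem 1.** *Let $0<\epsilon<1/r$. There is at most one equilibrium. If also $\epsilon\le\sigma/(4\lambda)$, there is exactly one, and all its slacks are at least $\sigma$.*

*Proof.* Set $\hat s_i=1/x_i$ throughout, so that (4) holds and $\ell$ is a function of $p$.

*a) Uniqueness.* Let $p\ne p'$ be equilibria, with common costs $L$ and $L'$. Choose $i$ to maximize $x_i'/x_i$. The two slack vectors differ and have the same sum, so $x_i'>x_i$, that is, $p_i'<p_i$. Moreover $x_i'/x_k'\ge x_i/x_k$ for every $k$, so $D_i'\ge D_i$ by (2) and (4). Hence $L'<L$ by (5). Exchanging the two equilibria gives $L<L'$, a contradiction.

*b) Existence.* Let

$$P=\Big\{p:\ \sum_ip_i=1,\ \ \epsilon\le p_i\le(\mu_i-\sigma)/\lambda\Big\}.$$

Each upper bound is at least $4\epsilon$. The lower bounds sum to less than $1$, and the upper bounds to more than $1$. So $P$ is nonempty, compact and convex, and $\ell$ is continuous on it.

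Let $\Pi$ be the Euclidean projection onto $P$. Brouwer's theorem says that a continuous self-map of a nonempty compact convex subset of $\mathbb R^r$ has a fixed point. It gives $p\in P$ with $p=\Pi(p-\ell(p))$, which means that

$$\ell(p)\cdot(q-p)\ge0\quad\text{for all }q\in P.\tag{6}$$

Let $j$ be a server of least cost at $p$, and suppose that $x_j=\sigma$. Then $p_j\ge4\epsilon$. Also $\tau\sigma\le1$, and some server $k$ has $x_k\ge\bar x\ge2\sigma$. Therefore

$$\ell_k\le\frac1{1-e^{-2\tau\sigma}}=\frac1{(1+e^{-\tau\sigma})D_j}<\frac3{4D_j}\le\ell_j,$$

contrary to the choice of $j$. So $x_j>\sigma$.

If some $\ell_i>\ell_j$, then $\ell_i>0$, and so $p_i>\epsilon$. Moving a little probability from $i$ to $j$ then stays in $P$ and violates (6). Hence all the costs are equal. ∎

At this equilibrium, every pair $(x_i,\tau)$ lies in the rectangle $Q=[\sigma,M]\times[1/M,1/\sigma]$, which does not depend on $\epsilon$. The next theorem shows that the equilibrium is nearly fair, and supplies the estimate on which stability rests.

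**Theorem 2.** *Let $0<\epsilon<1/r$ and $\epsilon\le\sigma/(4\lambda)$. At the equilibrium, let $m$ be a server of largest slack. Then*

$$0\le x_m-x_i\le C\epsilon/p_i\quad\text{for all }i.\tag{7}$$

*Consequently, the mean response time $\sum_ip_i/x_i$ exceeds $1/x_m$ by at most $C\epsilon$. If $\bar x<\min_i\mu_i$, then $|1/x_i-1/\bar x|\le C\epsilon$ for every server.*

*Proof.* From $\ell_i=\ell_m\le1/D_m$ we get $D_m-D_i\le D_m\epsilon/p_i\le\epsilon/p_i$. The $x$-derivative of $1-e^{-\tau x}$ is at least $1/C$ on $Q$, which gives (7). Multiplying (7) by $p_i/(x_ix_m)$ and summing gives the second claim.

For the last claim, apply (7) to a server $j$ of least slack. It satisfies $x_j\le\bar x\le x_m$, and hence $p_j\ge(\min_i\mu_i-\bar x)/\lambda$. ∎

We now use the principle of linearized stability [12, Ch. 4]: an equilibrium of a $C^1$ vector field is locally exponentially stable if all eigenvalues of its Jacobian have negative real part.

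**Theorem 3.** *There is an $\epsilon_0>0$, depending only on $\lambda,\mu_1,\dots,\mu_r$, such that for $0<\epsilon\le\epsilon_0$ and all $\theta,\alpha>0$, the unique equilibrium is locally exponentially stable in both the full and the reduced system. In particular, it is asymptotically Lyapunov stable.*

*Proof.* Take $\epsilon$ as in Theorem 2, and evaluate everything at the equilibrium. By (2) and (5), $d\log\ell_i=a_i\,dp_i-b_i\,d\tau$, where

$$a_i=\frac{\epsilon}{p_i(p_i-\epsilon)}+\frac{\lambda\tau}{e^{\tau x_i}-1},\qquad b_i=\frac{x_i}{e^{\tau x_i}-1}.$$

The first term of $a_i$ is at least $\epsilon/p_i^2$, and the second is at least $1/C$. The function $x/(e^{\tau x}-1)$ is Lipschitz on $Q$. Hence, by (7),

$$a_i\ge1/C,\qquad |b_i-b_m|\le C\epsilon/p_i\le C\sqrt{\epsilon a_i}.\tag{8}$$

Suppose that the Jacobian on the state space has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Let $\delta_i$ and $\eta_i$ be the corresponding complex variations of $p_i$ and $\hat s_i$, so that $\sum_i\delta_i=0$.

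In the reduced system, $\eta_i=\lambda\delta_i/x_i^2$. In the full system, (3) multiplies this expression by $\alpha p_i/(z+\alpha p_i)$, which has modulus at most $1$. In both cases $|\eta_i|\le C|\delta_i|$, and so $\delta\ne0$. Normalize by $\sum_ia_i|\delta_i|^2=1$. Then $|\delta_i|\le a_i^{-1/2}\le C$, and the variation $T=\frac1r\sum_i\eta_i$ of the threshold satisfies $|T|\le C$.

Since $R\ell_i=\kappa$, linearizing (5) gives

$$\frac{z\,\delta_i}{\theta\kappa p_iD_i}+a_i\delta_i=b_iT-K,$$

where $K$, the variation of $\log R$, is the same for all $i$. Multiply by the complex conjugate $\delta_i^*$ and sum over $i$. Because $\sum_i\delta_i^*=0$, the term $K$ disappears, and $b_i$ may be replaced by $b_i-b_m$:

$$z\sum_i\frac{|\delta_i|^2}{\theta\kappa p_iD_i}+1=T\sum_i(b_i-b_m)\,\delta_i^* .$$

The left side has real part at least $1$. By (8) and $|\delta_i|\le a_i^{-1/2}$, the right side has modulus at most $C\sqrt\epsilon$. This is impossible for small $\epsilon$. ∎

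Theorems 1 and 3 complete the proof of the main result. The proofs in [1] work only with the limiting equation at $\epsilon=0$,

$$\dot p_i=\theta p_i(D_i-R).\tag{9}$$

For this equation, a single inequality suffices. Let $c>0$ be the unique solution of $\sum_i(\mu_i-c)^+=\lambda$, and put $p_i^0=(\mu_i-c)^+/\lambda$.

**Theorem 4.** *Let $\epsilon=0$, and consider the solutions of either system that start at a state with all $p_i>0$. Each satisfies $p(t)\to p^0$, and $p(t)$ stays arbitrarily close to $p^0$ if $p(0)$ is close enough. If $\bar x<\min_i\mu_i$, then $p^0$ is the only equilibrium vector with positive coordinates, and there every server has mean response time $1/\bar x$.*

*Proof.* A server of least slack has $D_i\le R$, so by (9) the least slack never decreases. Thus each $1/x_i$, and with it each $\hat s_i$ and $\tau$, stays in a compact subinterval of $(0,\infty)$. Also $\dot p_i\ge-\theta p_i$. So the solution exists for all time and has positive probabilities.

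Let $V=\sum_ip_i^0\log(p_i^0/p_i)\ge0$ be the relative entropy, with $0\log0=0$. Subtracting the common number $1-e^{-\tau c}$ from every $D_i$, we find

$$\dot V=\theta\sum_i(p_i-p_i^0)D_i=\theta\sum_i(p_i-p_i^0)\big(e^{-\tau c}-e^{-\tau x_i}\big).$$

If $\mu_i\ge c$, then $c-x_i=\lambda(p_i-p_i^0)$. Otherwise $c-x_i\ge\lambda(p_i-p_i^0)\ge0$. The mean value theorem therefore gives

$$\dot V\le-\gamma\,|p-p^0|^2$$

for some $\gamma>0$ that depends on the solution but not on $t$. So $|p-p^0|^2$ is integrable. Its derivative is bounded, and hence it tends to zero.

Stability follows because $V$ is nonincreasing, tends to zero as $p\to p^0$, and is bounded away from zero outside any neighborhood of $p^0$. Finally, if $\bar x<\min_i\mu_i$, then $c=\bar x$, so $p^0$ is positive and all its slacks equal $\bar x$. It is thus an equilibrium, and convergence excludes any other positive one. ∎

### D. Summary of the Theoretical Results

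Equilibria are the points of equal cost. The ratio form (4) allows at most one, and Brouwer's theorem supplies one (Theorem 1). Equal costs force nearly equal slacks, except at rarely selected servers (Theorem 2). At those servers the barrier makes the restoring coefficient $a_i$ large enough to compensate. The feedback through the threshold therefore has relative size $O(\sqrt\epsilon)$, and cannot destabilize the equilibrium (Theorem 3).

## V. Two Examples

The following values come from the formulas above, not from simulation.

*1) Three servers.* The first experiment of [1] has $\lambda=50$ and, up to rounding, $\mu=(50,100/3,25)$. Here $\bar x=175/9<25$ and $p^0=(11/18,5/18,2/18)$. The common mean response time at $p^0$ is $9/175$.

*2) A very slow server.* For $\mu=(10,1)$ and $\lambda=1$, every routing has $x_1\ge9$ and $x_2\le1$, so the response times cannot be equalized. In general, equal slacks with positive probabilities force $\bar x<\min_i\mu_i$. This condition, which [1] leaves implicit, is therefore necessary for exact equalization. Uniqueness and stability do not need it, and Theorems 1 and 3 apply to this example.

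## VI. Conclusion

For a sufficiently small barrier and an arrival rate below capacity, the mean dynamics of the scheme of [1] has a unique equilibrium, which is locally exponentially stable for all learning rates. The proof consists of a ratio comparison, a fixed point argument and one eigenvalue estimate. We have proved global convergence only for the zero barrier. Global convergence for a positive barrier, and the analysis of queues outside their steady state, are left for future work.
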